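\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\bf A Short Proof of Convergence Rates for the Penalized Functional Linear Cox Model under Explicit Design Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an environmental exposure is recorded as a function of distance from the home, its buffer distance can be estimated by a functional Cox model with roughness and group bridge penalties. Lee et al.\ (2024) stated that, with $M_n$ knots and a coefficient function of smoothness $r$, some local maximizer attains the rate $(M_n/n)^{1/2}+M_n^{-r}$ in three norms. We give a short proof of an error bound for this estimator, using convexity and two variance calculations. It assumes the usual boundedness and censoring conditions, non-collinearity of the covariates, and a lower bound on a penalized eigenvalue. It covers the global maximizer as well as a local maximizer that vanishes on the null region.

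Four of the ten conditions of Lee et al.\ are in a supplement that was not available to us. Their statement follows when these four are replaced by non-collinearity and a standard eigenvalue condition, although that condition then keeps $M_n$ bounded. For growing $M_n$ and a narrower range of tuning parameters, we obtain all three rates for noise-like exposures whose law changes with $n$. We obtain the scalar and prediction rates for any fixed bounded exposure with an injective covariance operator. An example shows that the tuning range must be narrowed.
\end{abstract}

\noindent{\it Keywords: Functional linear Cox regression model; B-splines; group bridge penalty; convergence rate; risk set.}

\section{Introduction}

Studies of the residential environment must decide how far from the home an exposure still matters. The distance is rarely known, and the choice affects the estimated association with health (Kwan 2012). Lee et al.\ (2024) estimate it from the data. They enter the exposure in a Cox model as a function of radius, expand its coefficient in B-splines, and use a penalty that can set the coefficient to zero on whole intervals. Their main theorem gives a convergence rate for this estimator.

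Penalized functional Cox models were studied by Gellar et al.\ (2015) and Qu et al.\ (2016). The group bridge penalty is due to Huang et al.\ (2009). It was taken to Cox models of growing dimension by Huang et al.\ (2014), and to locally sparse functions by Wang and Kai (2015) and Guan et al.\ (2020). Lee et al.\ describe their proof as locating a local maximum inside a small ball. In its usual form (Fan and Li 2002), this argument needs the Hessian of the partial likelihood to converge near the true parameter. Hjort and Pollard (1993) showed how convexity shortens such arguments; see also Kuchibhotla (2018). The closest method to ours is that of Huang et al.\ (2013) for the lasso. They expand only at the true parameter, compare nearby Hessians through the risk-set weights, and then bound the Hessian below by a truncated population version.

In this paper, we use the fact that a subject who is followed to the end of the study belongs to every risk set. The curvature of the partial likelihood is therefore bounded below by a single sample variance, which Chebyshev's inequality controls. Convexity extends the bound to the whole parameter space, and the rate follows from one quadratic inequality. No third derivative, limiting information matrix or uniform law of large numbers is needed.

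The ingredients have precedents. Subjects at risk at the end of follow-up are routinely used to bound the denominator of the partial likelihood (e.g., Kong and Nan 2014). A lower bound that passes from quadratic to linear growth appears in Bach (2010). We treat the sample second-moment matrix as in Newey (1997), and the bridge penalty as in Huang et al.\ (2009). Our contribution is the way these pieces are combined.

There is one limitation. Lee et al.\ assume conditions (A1)--(A10), but state (A7)--(A10) only in a supplement that we could not consult. We replace these by explicit conditions of the kinds found in the work they cite, and we cannot certify that theirs imply ours. Corollary~\ref{c1}(a) is their statement with this replacement and with (A1)--(A6) unchanged. Its conditions force the number of knots to stay bounded, so we also treat a growing number of knots with more restricted tuning parameters. Proposition~\ref{p1} shows that some such restriction is necessary.

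Section~\ref{s2} describes the estimator and states the results, and Section~\ref{s3} discusses them. All proofs are in the Supplementary Materials that follow.

\section{Methods}\label{s2}

\subsection{Functional linear Cox regression model}

Let $\tilde T$ be a failure time, $\tilde C$ a censoring time and $\tau$ the end of follow-up. Put $T=\min(\tilde T,\tilde C,\tau)$ and $\Delta=I\{\tilde T\le\min(\tilde C,\tau)\}$. The covariates $W=(X,Z)$ are an exposure curve $X\in L^2[0,1]$ and a vector $Z\in\mathbb R^p$. We observe $n$ independent copies of $(T,\Delta,W)$. Given $W$, the hazard of $\tilde T$ is
\[
\lambda_0(t)\exp\{\inner{X}{\beta_0}+\theta_0^TZ\}.
\]
We write $\inner\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_2$ for the Euclidean norm. The prediction seminorm is $\|g\|_\Gamma=(E\inner Xg^2)^{1/2}$. The letters $c,C$ denote positive constants that do not depend on $n$, and $a_n\lesssim b_n$ means $a_n\le Cb_n$.

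Let $B=(B_1,\dots,B_{L_n})^T$ be the B-splines of degree $d$ with $M_n\ge1$ equally spaced inner knots, so that $L_n=M_n+d+1$. They are nonnegative and sum to one. Denote their span by $\mathcal S_n$ and the knot intervals by $I_1,\dots,I_{M_n+1}$. The splines that are nonzero on $I_j$ have indices in $A_j=\{j,\dots,j+d\}$.

\subsection{Smoothness and sparsity penalties}

Put $U=(\inner X{B_1},\dots,\inner X{B_{L_n}},Z^T)^T$ and $\alpha=(b^T,\theta^T)^T$. For $y\in\mathbb R^n$, define
\[
\ell(y)=\frac1n\sum_{i=1}^n\Delta_i\Big\{\log\sum_{j:T_j\ge T_i}\exp(y_j)-y_i\Big\}.
\]
The criterion of Lee et al.\ is
\[
\mathcal L_n(\alpha)=-\ell(\alpha^TU_1,\dots,\alpha^TU_n)-\lambda_1P(b)-\lambda_2b^TJb,
\qquad P(b)=\sum_{j=1}^{M_n+1}\|b_{A_j}\|_1^\gamma,
\]
where $0<\gamma<1$, $\lambda_1,\lambda_2\ge0$ and $b^TJb=\|(B^Tb)''\|^2$. A value $(\hat b,\hat\theta)$ gives the estimate $\hat\beta=B^T\hat b$.

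\subsection{Assumptions and asymptotic results}

The first five conditions are those of Lee et al.
\begin{enumerate}
\item[(A1)] For an integer $m$ and a number $r>2$ with $m<r\le m+1$, the derivative $\beta_0^{(m)}$ is H\"older continuous of order $r-m$. The degree satisfies $d\ge r-1$, as is implicit in their approximation bound.
\item[(A2)] $E(\Delta X)=0$ and $E(\Delta Z)=0$.
\item[(A3)] $\tilde T$ and $\tilde C$ are independent given $W$.
\item[(A4)] $\int_0^\tau\lambda_0<\infty$. For some $\epsilon>0$, both $\Pr(\Delta=1\mid W)$ and $\Pr(\tilde C>\tau\mid W)$ exceed $\epsilon$ almost surely.
\item[(A5)] $\|X\|$ and $\|Z\|_2$ are almost surely bounded.
\end{enumerate}

Choose $b^*$ with $\|\beta_0-B^Tb^*\|_\infty\lesssim M_n^{-r}$ and fix a constant $D^*>0$. Define the null and nearly null intervals by
\[
\mathcal A_0=\{j:\max\nolimits_{I_j}|\beta_0|\le D^*M_n^{-r}\}.
\]
This is the set $\mathcal A_1\cup\mathcal A_2$ of Lee et al. Following Wang and Kai (2015), obtain $b_0$ from $b^*$ by setting to zero the coordinates in $\mathcal B=\bigcup_{j\in\mathcal A_0}A_j$. Put $\beta_0^*=B^Tb_0$, $\alpha_0=(b_0^T,\theta_0^T)^T$ and
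\[
D_n=(M_n/n)^{1/2}+M_n^{-r},\qquad
\nu_n^2=\sum_{j:\,b_{0,A_j}\ne0}\|b_{0,A_j}\|_1^{2\gamma-2}.
\]
Their sixth condition is the following.
\begin{enumerate}
\item[(A6)] $M_n=o(n^{1/4})$, $\lambda_1\nu_n=O\{(M_n/n)^{1/2}\}$ and $\lambda_2=o\{(M_n/n)^{1/2}\}$.
\end{enumerate}

Our proof needs only a weaker form of (A5). It allows the law of the data to depend on $n$, provided that $\beta_0$, $\theta_0$ and $\tau$ are fixed and the bounds in (A4) are uniform.
\begin{enumerate}
\item[(A5$'$)] Almost surely, $\|X\|\le K_n$ and, for a constant $K$,
\[
\|Z\|_2\le K,\qquad|\inner X{\beta_0}+\theta_0^TZ|\le K,\qquad|\inner X{\beta_0^*-\beta_0}|\le KM_n^{-r}.
\]
\end{enumerate}
By \eqref{approx} below, (A1) and (A5) imply (A5$'$) with $K_n$ bounded.

The conditioning of the problem and the bias due to the penalties are measured by
\begin{gather*}
\rho_n=\min_{0\ne g\in\mathcal S_n}\frac{\|g\|_\Gamma^2+\lambda_2\|g''\|^2}{\|g\|^2},\qquad
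\zeta_n=1+K_n\rho_n^{-1/2},\\
\pi_n=\lambda_1\nu_n(M_n/\rho_n)^{1/2}+\min\big\{\lambda_2^{1/2},\ \lambda_2\|Jb_0\|_2(M_n/\rho_n)^{1/2}\big\}.
\end{gather*}
\begin{enumerate}
\item[(B1)] $E(\inner Xg+\vartheta^TZ)^2\ge c\|\vartheta\|_2^2$ for all $g\in\mathcal S_n$ and $\vartheta\in\mathbb R^p$.
\item[(B2)] $\rho_n>0$, $\zeta_n\{(M_n/n)^{1/2}+\pi_n\}\to0$ and $\zeta_nM_n^{-r}=O(1)$.
\end{enumerate}
Condition (B1) says that $Z$ is not collinear with $X$. It holds whenever the efficient information for $\theta$, studied by Qu et al.\ (2016), is nonsingular.

\begin{theorem}[Convergence rate]\label{t1}
Assume (A1)--(A4), (A5$'$), (B1) and (B2), and put $\delta_n=D_n+\pi_n$. With probability tending to one, the set $\mathcal C_n=\{\alpha:\mathcal L_n(\alpha)\ge\mathcal L_n(\alpha_0)\}$ is compact, so $\mathcal L_n$ has a global maximizer. Uniformly over $(\hat b,\hat\theta)\in\mathcal C_n$,
\[
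\|\hat\theta-\theta_0\|_2=O_p(\delta_n),\qquad
\|\hat\beta-\beta_0\|_\Gamma=O_p(\delta_n),\qquad
\|\hat\beta-\beta_0\|=O_p(\rho_n^{-1/2}\delta_n+M_n^{-r}).
\]
\end{theorem}

A global maximizer lies in $\mathcal C_n$ and is in particular a local maximizer. To make all three rates equal to $D_n$, we add an eigenvalue condition. Let $H$ be the matrix with entries $n^{-1}\sum_i\inner{X_i}{B_k}\inner{X_i}{B_l}$, and let $\rho_{\min}$ denote the smallest eigenvalue.
\begin{enumerate}
\item[(B3)] $\rho_{\min}(EH)\ge cM_n^{-1}$.
\end{enumerate}
This follows if the same bound holds for $H$ with probability tending to one, which is the kind of condition used by Guan et al.\ (2020). For Cox models of growing dimension, one usually assumes instead that the eigenvalues of the information matrix for $\alpha$ are bounded away from zero. That matrix is dominated by $E(UU^T)$, so this assumption implies both (B1) and (B3).

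\begin{corollary}\label{c1}
Assume (A1)--(A4), (B1), (B3) and one of the following:
\begin{enumerate}
\item[(a)] (A5) and (A6);
\item[(b)] (A5$'$) with $K_n^2\lesssim M_n$, together with $M_n\to\infty$, $M_n=o(n^{1/2})$, $\lambda_1\nu_n=O(n^{-1/2})$ and $\lambda_2=O(D_n^2)$.
\end{enumerate}
Then, with probability tending to one, $\mathcal L_n$ has a global maximizer, and
\[
\|\hat\theta-\theta_0\|_2=O_p(D_n),\qquad
\|\hat\beta-\beta_0\|=O_p(D_n),\qquad
\|\hat\beta-\beta_0\|_\Gamma=O_p(D_n).
\]
\end{corollary}

Part (a) is Theorem~1 of Lee et al.\ with (B1) and (B3) in place of (A7)--(A10). It says less than it appears to: a bounded exposure has a covariance operator of finite trace, so (A5) and (B3) together keep $M_n$ bounded. Part (b) is free of this defect. Section~S3 gives noise-like exposures that satisfy its conditions, and $M_n\asymp n^{1/(2r+1)}$ then yields the rate $n^{-r/(2r+1)}$ in all three norms.

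For a fixed law, two of the three rates need no eigenvalue bound.

\begin{corollary}\label{c2}
Let the law of the data be fixed. Assume (A1)--(A5), (B1), and $\|g\|_\Gamma>0$ for all nonzero $g\in L^2[0,1]$. If $D_n\to0$, $\lambda_2\asymp D_n^2$ and $\lambda_1\nu_n=O(D_n^2M_n^{-1/2})$, then (B2) holds, and every global maximizer satisfies
\[
\|\hat\theta-\theta_0\|_2=O_p(D_n),\qquad
\|\hat\beta-\beta_0\|_\Gamma=O_p(D_n),\qquad
\|\hat\beta-\beta_0\|=o_p(1).
\]
\end{corollary}

\begin{theorem}[Sparsistency]\label{t2}
Assume the conditions of Theorem~\ref{t1} and $\lambda_1>0$. With probability tending to one, $\mathcal C_n$ contains a local maximizer of $\mathcal L_n$ with $\hat b_{A_j}=0$ for all $j\in\mathcal A_0$.
\end{theorem}

This local maximizer has the rates of Theorem~\ref{t1}, and those of each corollary whose conditions hold. It need not be the global maximizer.

\subsection{Choice of tuning parameters}

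Condition (A6) is suited to a design with $\rho_n\gtrsim M_n$ and $\|Jb_0\|_2=O(1)$, where it gives $\pi_n=O(D_n)$. Under (A5), however, $\rho_n$ is bounded, as one sees by taking $g$ constant. The next result shows that a stronger restriction on $\lambda_1$ is then needed, whatever the proof.

\begin{proposition}\label{p1}
Let the law of the data be fixed, and assume (A1)--(A5), $\beta_0\ne0$ and $D_n\to0$. If some local maximizers satisfy $\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|_2=O_p(D_n)$, then $\lambda_1M_n=O(D_n)$.
\end{proposition}

For example, take $\beta_0\equiv1$, $M_n\asymp n^{1/(2r+1)}$, $\lambda_1=n^{-1/2}$ and any $\lambda_2$ allowed by (A6). The coordinates of $b_0$ tend to one uniformly, so $\nu_n\asymp M_n^{1/2}$ and (A6) holds. But $\lambda_1M_n/D_n\asymp M_n^{1/2}\to\infty$. Hence no local maximizer has the three rates $D_n$, for any law with this $\beta_0$ that satisfies (A2)--(A5). For the theorem of Lee et al.\ to hold, their conditions (A7)--(A10) must exclude this example.

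\section{Discussion}\label{s3}

The proof relies on two features of the model. The covariates do not change over time, and every subject has a chance of being followed to $\tau$ that is bounded away from zero. These reduce the curvature of the partial likelihood to that of a least squares problem. With time-dependent covariates one would need an argument such as that of Huang et al.\ (2013).

The factor $\rho_n^{-1/2}$ in the $L^2$ bound reflects the ill-posedness of functional regression (Hall and Horowitz 2007). It is absent from the leading term of the prediction bound, as in Cardot et al.\ (2003). We do not claim that our rates or tuning ranges are optimal. Theorem~\ref{t2} is an existence result, and it does not show that a numerical algorithm finds the sparse local maximizer.

\section*{Supplementary Materials}

\subsection*{S1. Spline approximation}

We use three standard properties of B-splines with equally spaced knots (de Boor 2001). A vector $b^*$ with $\|\beta_0-B^Tb^*\|_\infty\lesssim M_n^{-r}$ exists under (A1). Also, for all $v$ and $j$,
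\begin{equation}\label{stable}
\|B^Tv\|^2\asymp\|v\|_2^2/M_n,\qquad
c\|v_{A_j}\|_1\le\max\nolimits_{I_j}|B^Tv|\le\|v_{A_j}\|_1 .
\end{equation}
It follows that
\begin{equation}\label{approx}
\|\beta_0^*-\beta_0\|_\infty\lesssim M_n^{-r},\qquad b_0^TJb_0\lesssim1 .
\end{equation}
Indeed, $|B^Tb^*|\lesssim M_n^{-r}$ on $I_j$ for $j\in\mathcal A_0$. By \eqref{stable}, every coefficient that we set to zero is $O(M_n^{-r})$. The B-splines sum to one, so the first bound holds. On each $I_j$, the polynomial $\beta_0^*$ is then within $O(M_n^{-2})$ of a linear Taylor polynomial of $\beta_0$. Markov's inequality for polynomials gives $|(\beta_0^*)''|\lesssim1$, and hence the second bound.

\subsection*{S2. Proof of Theorem~\ref{t1}}

For $u=(v^T,\vartheta^T)^T$, put $g=B^Tv$ and $h=(u^TU_1,\dots,u^TU_n)^T$. Define the matrix $\Omega$ by
\[
\|u\|_\Omega^2=u^T\Omega u=E(u^TU)^2+\lambda_2v^TJv .
\]
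Condition (B1), the inequality $\|g\|_\Gamma\le\{E(u^TU)^2\}^{1/2}+K\|\vartheta\|_2$ and the definition of $\rho_n$ give
\begin{equation}\label{norms}
\|\vartheta\|_2+\|g\|_\Gamma+\rho_n^{1/2}\|g\|\lesssim\|u\|_\Omega,
\qquad\text{and hence}\qquad|u^TU|\lesssim\zeta_n\|u\|_\Omega .
\end{equation}
In particular, $\Omega$ is invertible. Let $\eta_i=\inner{X_i}{\beta_0}+\theta_0^TZ_i$ and $e_i=\alpha_0^TU_i-\eta_i$. Then $\|\eta\|_\infty\le K$ and $\|e\|_\infty\le KM_n^{-r}$.

\medskip\noindent\emph{Step 1: the score.}
Define $S$ by $u^TS=-h^T\nabla\ell(\eta)$ for all $u$. Let $Y_i(t)=I(T_i\ge t)$ and $a_i(t)=Y_i(t)\exp(\eta_i)\lambda_0(t)$. By (A3), the processes $\mathcal M_i(t)=\Delta_iI(T_i\le t)-\int_0^ta_i$ are orthogonal martingales with predictable variations $\int_0^ta_i$ (Andersen and Gill 1982). Let $\bar h(t)$ be the mean of the $h_i$ with weights $Y_i(t)\exp(\eta_i)$. Since $\sum_i(h_i-\bar h)a_i=0$, we have $u^TS=n^{-1}\sum_i\int_0^\tau(h_i-\bar h)\,d\mathcal M_i$. A variance is at most a second moment, so
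\begin{equation}\label{score}
E(u^TS)^2=\frac1{n^2}E\sum_i\int_0^\tau(h_i-\bar h)^2a_i
\le\frac1{n^2}E\sum_ih_i^2\int_0^\tau a_i=\frac{E\{\Delta(u^TU)^2\}}n .
\end{equation}
Thus $E(SS^T)\preceq\Omega/n$, and $E\|\Omega^{-1/2}S\|_2^2\le(L_n+p)/n\lesssim M_n/n$.

\medskip\noindent\emph{Step 2: the curvature.}
For $f\in\mathbb R^n$, put
\[
R(f)=\ell(\eta+f)-\ell(\eta)-f^T\nabla\ell(\eta),\qquad
V(f)=\min_{a\in\mathbb R}\frac1n\sum_{j:T_j=\tau}(f_j-a)^2 .
\]
Differentiating twice gives
\begin{equation}\label{hess}
f^T\nabla^2\ell(y)f=\frac1n\sum_i\Delta_i\Var_{i,y}(f).
\end{equation}
Here $\Var_{i,y}(f)$ is the variance of $f_j$ when $j$ is drawn from $\{j:T_j\ge T_i\}$ with probability proportional to $\exp(y_j)$. Hence $R$ is convex and $R(f)\le\|f\|_\infty^2$.

If $\|y\|_\infty\le K+1$, every $j$ with $T_j=\tau$ is drawn with probability at least $\exp(-2K-2)/n$, whatever $i$ is. Therefore $\Var_{i,y}(f)\ge cV(f)$. By (A4), the event $n^{-1}\sum_i\Delta_i\ge\epsilon/2$ has probability tending to one. On this event, Taylor's formula gives $R(f)\ge cV(f)$ whenever $\|f\|_\infty\le1$. Convexity and $R(0)=0$ give $R(f)\ge tR(f/t)$ for $t\ge1$. Taking $t=1+\|f\|_\infty$, we obtain
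\begin{equation}\label{curv}
R(f)\ge\frac{cV(f)}{1+\|f\|_\infty}\qquad\text{for all }f\in\mathbb R^n .
\end{equation}

\medskip\noindent\emph{Step 3: the subjects followed to $\tau$.}
We show that, with probability tending to one,
\begin{equation}\label{gram}
V(h)+\lambda_2v^TJv\ge c\|u\|_\Omega^2\qquad\text{for all }u .
\end{equation}
Conditions (A3), (A4) and (A5$'$) give $\Pr(T=\tau\mid W)\ge c$. Using this, then (A2), and then (A4),
\begin{align*}
E\{I(T=\tau)(u^TU-a)^2\}&\ge cE\{\Delta(u^TU-a)^2\}\\
&=cE\big[\Delta\{(u^TU)^2+a^2\}\big]\ge c\epsilon\{E(u^TU)^2+a^2\}.
\end{align*}
Let $w=(1,U^T\Omega^{-1/2})^T$ and $G=n^{-1}\sum_jI(T_j=\tau)w_jw_j^T$. We have $\|w\|_2\lesssim\zeta_n$ by \eqref{norms}, and $E\|w\|_2^2\le1+L_n+p$. So, in the Frobenius norm,
\[
E\|G-EG\|_F^2\le n^{-1}E\|w\|_2^4\lesssim\zeta_n^2M_n/n\to0 .
\]
Take $z=(-a,u^T\Omega^{1/2})^T$, so that $z^Tw=u^TU-a$ and $\|z\|_2^2=a^2+\|u\|_\Omega^2$. The last two displays give
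\[
z^TGz+\lambda_2v^TJv\ge(c-\|G-EG\|_F)\|z\|_2^2,\qquad\|G-EG\|_F=o_p(1).
\]
Minimizing the left side over $a$ proves \eqref{gram}.

\medskip\noindent\emph{Step 4: the basic inequality.}
Let $\alpha_0+u\in\mathcal C_n$ and $x=\|u\|_\Omega$. The inequality $\mathcal L_n(\alpha_0+u)\ge\mathcal L_n(\alpha_0)$ reads
\begin{equation}\label{basic}
R(e+h)+\lambda_2v^TJv\le R(e)+u^TS-2\lambda_2b_0^TJv+\lambda_1\{P(b_0)-P(b_0+v)\}.
\end{equation}
For $s>0$ and $t\ge0$ we have $s^\gamma-t^\gamma\le s^{\gamma-1}|s-t|$, because $t^\gamma\ge s^{\gamma-1}t$ when $t\le s$. Apply this to each group with $b_{0,A_j}\ne0$; the other groups contribute at most zero. Each coordinate lies in at most $d+1$ groups, so the Cauchy--Schwarz inequality gives
\[
P(b_0)-P(b_0+v)\le(d+1)\nu_n\|v\|_2 .
\]
By \eqref{stable} and \eqref{norms}, $\|v\|_2\lesssim(M_n/\rho_n)^{1/2}x$. Also, $\lambda_2|b_0^TJv|$ is at most $\lambda_2\|Jb_0\|_2\|v\|_2$, and by \eqref{approx} it is at most $C\lambda_2^{1/2}x$. The right side of \eqref{basic} is therefore at most $C(M_n^{-2r}+s_nx)$, where
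\[
s_n=\|\Omega^{-1/2}S\|_2+\pi_n=O_p\{(M_n/n)^{1/2}+\pi_n\}
\]
by Step 1.

For the left side, note that $1+\|e+h\|_\infty\lesssim1+\zeta_nx$ by \eqref{norms}. Since $V^{1/2}$ is a seminorm, $V(e+h)\ge V(h)/2-\|e\|_\infty^2$. Combining these with \eqref{curv} and \eqref{gram}, we find that, with probability tending to one and for all such $u$,
\[
x^2\le C_1(1+\zeta_nx)(M_n^{-2r}+s_nx).
\]
By (B2), $C_1\zeta_ns_n\le1/2$ with probability tending to one, and $\zeta_nM_n^{-2r}\lesssim M_n^{-r}$. Hence $x^2\lesssim M_n^{-2r}+(M_n^{-r}+s_n)x$, which gives
\[
x\lesssim M_n^{-r}+s_n=O_p(\delta_n).
\]
So the closed, nonempty set $\mathcal C_n$ is bounded, and the continuous function $\mathcal L_n$ attains its maximum. The three rates follow from \eqref{norms}, because $\beta_0^*-\beta_0$ is $O(M_n^{-r})$ in both $\|\cdot\|$ and $\|\cdot\|_\Gamma$. \qed

\subsection*{S3. Proofs of the corollaries}

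\begin{proof}[Proof of Corollary~\ref{c1}]
By \eqref{stable}, (B3) says that $\|g\|_\Gamma^2\ge c\|g\|^2$ on $\mathcal S_n$. Thus $\rho_n\ge c$, and it suffices to check (B2) and $\pi_n=O(D_n)$.

(a) For an orthonormal basis $(\phi_k)$ of $\mathcal S_n$, Bessel's inequality gives
\[
cL_n\le\sum_k\|\phi_k\|_\Gamma^2\le E\|X\|^2\le C .
\]
So $M_n$ and $\zeta_n$ are bounded and $D_n\asymp1$. Condition (A6) then gives $\pi_n\to0$.

(b) Here $\pi_n\lesssim(M_n/n)^{1/2}+\lambda_2^{1/2}\lesssim D_n$ and $\zeta_nD_n\lesssim M_nn^{-1/2}+M_n^{1/2-r}\to0$.
\end{proof}

To see that the conditions of (b) can be met, take an orthonormal basis $(\phi_k)$ of the span of $\mathcal S_n$ and $\beta_0$, with $\beta_0$ and $\beta_0^*$ in the span of $\phi_1,\phi_2$. Let $X=\sum_k\sigma_k\phi_k$, where the $\sigma_k$ and the coordinates of $Z$ are independent random signs. Take $\lambda_0=1$ and censor only at $\tau$. Then subtract $E(\Delta W)/E\Delta$ from $W$ to obtain (A2). By Bessel's inequality this shift has bounded norm, so it changes $\lambda_0$ by a bounded factor. Conditions (A3), (A4) and (A5$'$) hold with $K_n^2\lesssim M_n$. Finally, $\Var(\inner Xg+\vartheta^TZ)=\|g\|^2+\|\vartheta\|_2^2$ for $g\in\mathcal S_n$, which gives (B1) and (B3).

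\begin{proof}[Proof of Corollary~\ref{c2}]
We claim that $\rho_n/\lambda_2\to\infty$. Otherwise, along a subsequence, there are $g_n$ with $\|g_n\|=1$ and $\|g_n\|_\Gamma^2+\lambda_2\|g_n''\|^2\le C\lambda_2$. These are bounded in the Sobolev space $H^2[0,1]$, so a further subsequence converges in $L^2$. Since $\lambda_2\to0$, its limit has $\|g\|=1$ and $\|g\|_\Gamma=0$, a contradiction. Hence $D_n\rho_n^{-1/2}\to0$. It follows that $\pi_n\lesssim D_n$ and $\zeta_nD_n\to0$, and Theorem~\ref{t1} applies.
\end{proof}

\subsection*{S4. Proof of Theorem~\ref{t2}}

We maximize over the true sparsity pattern, a familiar device for nonconvex penalties (e.g., Kim et al.\ 2008). The subspace $\mathcal E=\{\alpha:b_k=0\text{ for }k\in\mathcal B\}$ contains $\alpha_0$. When $\mathcal C_n$ is compact, $\mathcal L_n$ attains its maximum over $\mathcal E$ at some $\hat\alpha\in\mathcal C_n$.

For $\alpha$ near $\hat\alpha$, let $\alpha^\circ$ be its projection on $\mathcal E$ and put $t=\sum_{k\in\mathcal B}|b_k|$. The projection increases no group norm and annihilates the groups in $\mathcal A_0$. Hence
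\[
P(b)-P(b^\circ)\ge\sum_{j\in\mathcal A_0}\|b_{A_j}\|_1^\gamma\ge t^\gamma .
\]
The other terms of $\mathcal L_n$ are smooth, so they are Lipschitz near $\hat\alpha$ with some finite constant $\Lambda$. As $\gamma<1$, for $\alpha$ close enough to $\hat\alpha$ we have
\[
\mathcal L_n(\alpha)\le\mathcal L_n(\alpha^\circ)+\Lambda t-\lambda_1t^\gamma\le\mathcal L_n(\alpha^\circ)\le\mathcal L_n(\hat\alpha).
\]
Thus $\hat\alpha$ is a local maximizer on the whole space. \qed

\subsection*{S5. Proof of Proposition~\ref{p1}}

Put $\hat y_i=\hat\alpha^TU_i$ and $h_i=\inner{X_i}{\hat\beta}$. The function $t\mapsto\mathcal L_n(t\hat b,\hat\theta)$ is differentiable for $t>0$ and has a local maximum at $t=1$. Therefore
\[
\gamma\lambda_1P(\hat b)+2\lambda_2\hat b^TJ\hat b=-h^T\nabla\ell(\hat y).
\]
By \eqref{hess} and the Cauchy--Schwarz inequality,
\[
|h^T\{\nabla\ell(\hat y)-\nabla\ell(\eta)\}|\le\|h\|_\infty\|\hat y-\eta\|_\infty=O_p(D_n).
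\]
The bound \eqref{score} uses neither (B1) nor (B2). Summing it over an orthonormal basis of $\mathcal S_n$ gives $|h^T\nabla\ell(\eta)|\le\|\hat\beta\|\,O_p(n^{-1/2})$. Thus $\lambda_1P(\hat b)=O_p(D_n)$. On the other hand, \eqref{stable}, the subadditivity of $t^\gamma$ and Jensen's inequality give
\[
P(\hat b)\ge M_n\int_0^1|\hat\beta|^\gamma\ge M_n\Big(\int_0^1|\beta_0|^\gamma-\|\hat\beta-\beta_0\|^\gamma\Big).
\]
The last factor converges in probability to a positive constant. Since $\lambda_1M_n$ is not random, it is $O(D_n)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andersen, P. K. and Gill, R. D. (1982), Cox's regression model for counting processes: a large sample study, \emph{Annals of Statistics} 10, 1100--1120.

Bach, F. (2010), Self-concordant analysis for logistic regression, \emph{Electronic Journal of Statistics} 4, 384--414.

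Cardot, H., Ferraty, F. and Sarda, P. (2003), Spline estimators for the functional linear model, \emph{Statistica Sinica} 13, 571--591.

de Boor, C. (2001), \emph{A Practical Guide to Splines}, Springer, New York.

Fan, J. and Li, R. (2002), Variable selection for Cox's proportional hazards model and frailty model, \emph{Annals of Statistics} 30, 74--99.

Gellar, J. E., Colantuoni, E., Needham, D. M. and Crainiceanu, C. M. (2015), Cox regression models with functional covariates for survival data, \emph{Statistical Modelling} 15, 256--278.

Guan, T., Lin, Z. and Cao, J. (2020), Estimating truncated functional linear models with a nested group bridge approach, \emph{Journal of Computational and Graphical Statistics} 29, 620--628.

Hall, P. and Horowitz, J. L. (2007), Methodology and convergence rates for functional linear regression, \emph{Annals of Statistics} 35, 70--91.

Hjort, N. L. and Pollard, D. (1993), Asymptotics for minimisers of convex processes, arXiv:1107.3806.

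Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014), Group selection in the Cox model with a diverging number of covariates, \emph{Statistica Sinica} 24, 1787--1810.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009), A group bridge approach for variable selection, \emph{Biometrika} 96, 339--355.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013), Oracle inequalities for the lasso in the Cox model, \emph{Annals of Statistics} 41, 1142--1165.

Kim, Y., Choi, H. and Oh, H.-S. (2008), Smoothly clipped absolute deviation on high dimensions, \emph{Journal of the American Statistical Association} 103, 1665--1673.

Kong, S. and Nan, B. (2014), Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso, \emph{Statistica Sinica} 24, 25--42.

Kuchibhotla, A. K. (2018), Deterministic inequalities for smooth M-estimators, arXiv:1809.05172.

Kwan, M.-P. (2012), The uncertain geographic context problem, \emph{Annals of the Association of American Geographers} 102, 958--968.

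Lee, J., He, Z., Roscoe, C., James, P., Xu, L., Spiegelman, D., Zucker, D. and Wang, M. (2024), A penalized functional linear Cox regression model for spatially-defined environmental exposure with an estimated buffer distance, arXiv:2401.00461.

Newey, W. K. (1997), Convergence rates and asymptotic normality for series estimators, \emph{Journal of Econometrics} 79, 147--168.

Qu, S., Wang, J.-L. and Wang, X. (2016), Optimal estimation for the functional Cox model, \emph{Annals of Statistics} 44, 1708--1738.

Wang, H. and Kai, B. (2015), Functional sparsity: global versus local, \emph{Statistica Sinica} 25, 1337--1354.

\endgroup
\end{document}
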